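\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcounter{algorithmctr}
\newenvironment{algdesc}[1]
  {\refstepcounter{algorithmctr}\begin{quote}
   {\bf Algorithm \thealgorithmctr} \emph{(#1).}}
  {\end{quote}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\xavg}{x^\mathrm{avg}}
\allowdisplaybreaks

\title{The oracle complexity of self-dual conic linear optimization\\
with Bregman projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many Bregman projections are needed to solve a strictly feasible
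self-dual conic linear program. The kernel is $\nu$-logarithmically
homogeneous, and strongly convex in the Euclidean norm on a truncation of
the cone. The known bound on the exact-penalty objective after $k$
projections is $O(\nu(\log k)/k)$. We give a method with rate
$O(\sqrt\nu/k)$. Under an error bound that makes Euclidean methods converge
linearly, we obtain the rate $O(\sqrt\nu/k)$ for the distance to the solution
set. For $k\geq\nu$ and dimension of order $k$, both rates are optimal among
deterministic methods that access the cone only through Bregman projections.
A lower bound of order $1/k$ on the distance persists for linear images of
second-order cones with their standard barriers, even if the barrier gradient
can be evaluated anywhere. Restarting therefore cannot give these methods the
dimension-independent linear rate of their Euclidean counterparts.
Finally, for conjugates of log-determinant barriers of order $p$, as used in
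sparse semidefinite optimization, we obtain the rate $O((\log p)^2/k)$ with
the same projection oracle.
\end{abstract}

\section{Introduction}
For several important cones, a Bregman projection is much cheaper than a
Euclidean projection. Examples are the nonnegative trigonometric polynomials
\cite{ChV:18} and the sparse matrices with a positive semidefinite completion
\cite{JiV:22}. Jiang, Shao, and Vandenberghe \cite{JSV:26} use self-dual
embeddings to build a general approach to conic linear programs (LPs) on such
projections. The value of the approach depends on how many of the cheap
projections are needed. In this paper we determine that number.

We consider the self-dual LP
\begin{equation}\label{e-lp}
\begin{array}{ll}
\mbox{minimize} & -b^Tx\\
\mbox{subject to} & Ax-b\in K^*,\quad x\in K,
\end{array}
\end{equation}
with $A=-A^T$, a proper cone $K\subset\reals^n$, and a known strictly feasible
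point $\hat x$. Let $\hat s=A\hat x-b$ and $\mu>\hat s^T\hat x$, and define
\begin{equation}\label{e-q}
C=\{x\in K\mid \hat s^Tx\leq\mu\},\qquad
\mathcal L(x,z)=(Ax-b)^T(x-z),\qquad
q(x)=\max_{z\in C}\mathcal L(x,z).
\end{equation}
The function $q$ is the \emph{exact-penalty objective}. It is nonnegative on
$C$, and its zeros in $C$ form the solution set $X^\star$ of~(\ref{e-lp})
\cite[sections~3.3 and~5.3]{JSV:26}. The \emph{Bregman projection} for a
kernel $\phi$ is
\begin{equation}\label{e-proj}
\Pi(a)=\argmin_{x\in C}{(a^Tx+\phi(x))}.
\end{equation}

\paragraph{Two questions}
Suppose $\phi$ is $\nu$-logarithmically homogeneous and $1$-strongly convex
on $C$. For the Bregman extragradient and primal--dual hybrid gradient (PDHG)
methods, the bound on $q$ in \cite[theorem~5]{JSV:26} has a leading term of
order $\|A\|\nu(\log k)/k$. The factor $\nu$ is large in applications. In
semidefinite optimization it is proportional to the order of the matrices.
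The first question is whether this factor is necessary.

The second question concerns restarting, which gives Euclidean methods fast
linear convergence under an error bound \cite{AHLL:23}. Its adaptation to
Bregman methods is left open in \cite[section~7]{JSV:26}. We ask whether any
method built on the projection~(\ref{e-proj}) can have a comparable guarantee.

\paragraph{Contributions}
We answer both questions for kernels that are strongly convex in the Euclidean
norm. The table shows the error after $k$ projections. It suppresses the
dependence on the size of $A$, $b$, and $C$, and on the constant in the error
bound.
\begin{center}
\begin{tabular}{llll}\toprule
Setting & Error & Upper bound & Lower bound\\ \midrule
General kernel & $q(x)$ & $\sqrt\nu/k$ (Thm.~\ref{t-upper})
 & $\sqrt\nu/k$ (Thm.~\ref{t-lower})\\
General kernel, error bound & $\dist(x,X^\star)$
 & $\sqrt\nu/k$ (Thm.~\ref{t-eb}) & $\sqrt\nu/k$ (Thm.~\ref{t-lower})\\
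Two ellipsoidal cones, error bound & $\dist(x,X^\star)$
 & $1/k$ (Thm.~\ref{t-eb}) & $1/k$ (Thm.~\ref{t-soc})\\
Log-determinant of order $p$ & $q(x)$ & $(\log p)^2/k$ (Thm.~\ref{t-logdet})
 & \\ \bottomrule
\end{tabular}
\end{center}
The lower bounds are for deterministic methods and dimension of order $k$.
The first two are shown for $k\geq\nu$. All three hold even if $A$ is known
and computation is free. The third also allows evaluations of $\phi$ and
$\nabla\phi$ at arbitrary points, as required to restart from an averaged
iterate.

The optimal dependence on $\nu$ is thus a square root, as in the iteration
bounds of interior-point methods. Moreover, there are problems that can be
solved to distance $\delta$ with $O(\log(1/\delta))$ Euclidean projections,
but require $\Omega(1/\delta)$ Bregman projections. The last row shows that
the log-determinant is much better than a general kernel. With it, sparse
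Cholesky factorizations give a rate that is nearly independent of the matrix
order.

\paragraph{Related work}
The bound of \cite{JSV:26} improves to $O(1/k)$, still with a factor $\nu$,
when the kernel is finite at a solution. Mirror descent with barrier kernels
is analyzed in \cite{DMT:26}. Nesterov's smoothing method \cite{Nes:05}
depends on the geometric mean of a primal and a dual Bregman radius. When
$\phi$ is used on both sides, this mean is again at least of order $\nu$.
Theorem~\ref{t-upper} combines three known tools: a dual representation
developed for linear minimization oracles \cite{JuN:16,CJN:17}, where it gives
the rate $O(1/\sqrt k)$; smoothing by a barrier \cite{Nes:11}; and the
accelerated mirror-prox method \cite{CLO:17}. Its last step is a variant of
the midpoint argument in \cite[theorem~6]{JSV:26}.

Linear convergence of the Euclidean extragradient method under an error bound
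is due to Tseng \cite{Tse:95}; see \cite{DLY:26} for recent results on conic
LPs. The log-determinant PDHG method of Ding and Yang \cite{DiY:26} converges
linearly when a strictly complementary solution exists. It uses eigenvalue
decompositions and Euclidean projections, and so lies outside our model. The
use of inexact Euclidean projections in Theorem~\ref{t-eb} is similar to
conditional gradient sliding \cite{LaZ:16}.

Classical lower bounds for bilinear problems count products with $A$
\cite{Nem:92,OuX:21}. Lower bounds with a hidden feasible set are known for
linear minimization oracles \cite{Lan:13,GrL:26} and weak proximal oracles
\cite{Gar:26}. A Bregman projection is a stronger oracle than linear
minimization, which it approaches for large $a$. We use the standard resisting
oracle argument, the simplex example of \cite{Lan:13}, and ordered offsets in
the spirit of \cite{GuN:15}.

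A logarithmic dependence on the matrix order is classical for the matrix
entropy \cite{Nem:04}, which requires a matrix exponential. The potential in
Theorem~\ref{t-logdet} is a finite-difference version of the inverse-power
potentials in \cite{ALO:15}. Combinations of shifted inverses are a standard
way to approximate matrix functions \cite{LLYE:09}. Here the combination is
itself an exact gradient, so there is no approximation error.

\paragraph{Paper outline}
Section~\ref{s-model} states the assumptions. Section~\ref{s-upper} presents
the methods for general kernels, and Section~\ref{s-lower} the lower bounds.
Section~\ref{s-logdet} treats log-determinant barriers, and
Section~\ref{s-concl} lists open questions. The proofs are inAppendix~\ref{s-proofs}.

\section{Assumptions and basic properties}\label{s-model}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_C$ for the
Euclidean projection on $C$, and $N_C$ for the normal cone. Arithmetic and
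projections are exact.

\subsection{The kernel}
The following are Assumptions B1--B5 of \cite{JSV:26}, with the Euclidean norm
and with the trivial case $A=0$ excluded.
\begin{enumerate}[label=A\arabic*., ref=A\arabic*]
\item\label{a1} $A=-A^T\neq0$, $K$ is proper, $\hat x\in\intr K$,
$\hat s=A\hat x-b\in\intr K^*$, and $\mu>\hat s^T\hat x$.
\item\label{a2} $\phi$ is closed and convex, with
$\intr K\subseteq\dom\phi\subseteq K$. On $\intr K$ it is differentiable and
satisfies $\phi(\lambda x)=\phi(x)-\nu\log\lambda$ for $\lambda>0$.
\item\label{a3} $\phi-\frac12\|\cdot\|^2$ is convex on $C\cap\dom\phi$.
\item\label{a4} $\Pi(a)\in\intr K$ for every $a$.
\end{enumerate}
For $x\in\intr K$ we have $\nabla\phi(x)^Tx=-\nu$ and $-\nabla\phi(x)\in K^*$,
so $\phi$ is nonincreasing along directions in $K$
\cite[appendix~C.3]{JSV:26}. Hence, for $x\in\intr K$ and $z\in K$,
\begin{equation}\label{e-hom}
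\nabla\phi(x)^T(z-x)\leq\nu,\qquad
\phi((x+z)/2)\leq\phi(x)+\nu\log2.
\end{equation}
Applying \ref{a3} to $\phi(\lambda x)$, $0<\lambda\leq1$, gives
$\|x\|^2\leq\nu$ on $C$. We let $R$ be a known number with
\[
\max_{x\in C}\|x\|\leq R\leq\sqrt\nu.
\]
For $\beta>0$, the smoothed support function
\[
\sigma_\beta(s)=\max_{x\in C}{(s^Tx-\beta\phi(x))}
\]
has gradient $\Pi(-s/\beta)$. By \ref{a3} this gradient is
$(1/\beta)$-Lipschitz.

\paragraph{Self-concordant barriers}
Let $\phi_0$ be a $\vartheta$-logarithmically homogeneous self-concordant
barrier for $K$, and suppose $\|x\|\leq R$ on $C$. If $x\in C\cap\intr K$ and
$h^T\nabla^2\phi_0(x)h\leq1$, then $x\pm h\in K$ \cite[theorem~2.1.1]{NeN:94}.
Therefore
\begin{equation}\label{e-dikin}
\|h\|\leq\tfrac12(\|x+h\|+\|x-h\|)\leq(R/\mu)\,\hat s^Tx\leq R.
\end{equation}
It follows that $\phi=R^2\phi_0$ satisfies \ref{a2}--\ref{a4} with
$\nu=R^2\vartheta$.

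\subsection{Error bound}
We say that the \emph{error bound} holds with constant $\kappa\geq1$ if
\begin{equation}\label{e-eb}
\dist(x,X^\star)\leq\kappa\,\frac{\|g\|}{\|A\|}
\quad\mbox{for all $x\in C$ and $g\in Ax-b+N_C(x)$}.
\end{equation}
We recall why this implies linear convergence of Euclidean methods. Let
$t=1/(2\|A\|)$ and consider an extragradient step from any $u\in\reals^n$:
\begin{equation}\label{e-eg}
\bar u=P_C(u-t(Au-b)),\qquad u^+=P_C(u-t(A\bar u-b)).
\end{equation}
The vector $(I/t-A)(u-\bar u)$ lies in $A\bar u-b+N_C(\bar u)$ and has norm at
most $3\|A\|\|u-\bar u\|$. Hence $\dist(u,X^\star)\leq4\kappa\|u-\bar u\|$.
Korpelevich's inequality \cite{Kor:76} states that
$\|u^+-x^\star\|^2\leq\|u-x^\star\|^2-(1-t^2\|A\|^2)\|u-\bar u\|^2$ for
$x^\star\in X^\star$. Combining the two gives
\begin{equation}\label{e-linear}
\dist(u^+,X^\star)\leq(1-2\alpha)\dist(u,X^\star),\qquad
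\alpha=\frac1{100\kappa^2}.
\end{equation}
For $u\in C$ we also have
\begin{equation}\label{e-growth}
q(u)\geq\mathcal L(u,\bar u)\geq\frac{\|u-\bar u\|^2}{t}
\geq\frac{\|A\|}{8\kappa^2}\dist(u,X^\star)^2.
\end{equation}

\section{Methods for general kernels}\label{s-upper}

\subsection{An unconstrained formulation}
In the methods of \cite{JSV:26}, the kernel both enforces the constraint
$x\in C$ and measures the length of a step. We use it only for the first
purpose. Define
\[
f(u)=\sigma_\beta(b-Au),\qquad x(u)=\Pi((Au-b)/\beta),\qquad u\in\reals^n.
\]
Skew-symmetry gives $\nabla f(u)=Ax(u)$. If $u$ solves the monotone equation
\begin{equation}\label{e-dual}
\nabla f(u)-Au=0,
\end{equation}
then $x=x(u)$ satisfies $x=\Pi((Ax-b)/\beta)$, and~(\ref{e-hom}) shows that
$q(x)\leq\beta\nu$. The parameter $\beta$ must therefore be small. However,
the large Lipschitz constant $\|A\|^2/\beta$ belongs only to the gradient term
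in~(\ref{e-dual}), and this term can be accelerated.

\begin{algdesc}{Accelerated Bregman projection method}\label{alg-acc}
Choose the number of iterations $k$. Set $\beta=2\|A\|R/(k\sqrt\nu)$,
$\gamma=2\|A\|^2/\beta+k\|A\|$, and $u_0=v_0=0$. For $i=1,\ldots,k$, set
$\theta_i=2/(i+1)$ and compute
\begin{align*}
y_i&=(1-\theta_i)v_{i-1}+\theta_iu_{i-1}\\
x_i&=\Pi((Ay_i-b)/\beta)\\
w_i&=u_{i-1}-(i/\gamma)A(x_i-u_{i-1})\\
u_i&=u_{i-1}-(i/\gamma)A(x_i-w_i)\\
v_i&=(1-\theta_i)v_{i-1}+\theta_iw_i.
\end{align*}
Return $\xavg=\frac{2}{k(k+1)}\sum_{i=1}^kix_i$.
\end{algdesc}
An iteration costs one Bregman projection and three products with $A$.

\begin{theorem}\label{t-upper}
Suppose \ref{a1}--\ref{a4} hold. Algorithm~\ref{alg-acc} returns a point
$\xavg\in C$ with
\[
q(\xavg)\leq\frac{7\|A\|R\sqrt\nu}{k}.
\]
\end{theorem}
The proof is given in Appendix~\ref{p-upper}. Since $R\leq\sqrt\nu$, the bound
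is never larger than $7\|A\|\nu/k$. For a self-concordant barrier with
parameter $\vartheta$ it equals $7\sqrt\vartheta\,\|A\|R^2/k$, whereas the
bound in \cite{JSV:26} is of order $\vartheta\|A\|R^2(\log k)/k$.

\subsection{Problems with an error bound}
By~(\ref{e-growth}), Theorem~\ref{t-upper} gives the rate $O(1/\sqrt k)$ for
the distance to $X^\star$. A faster rate follows if we simulate Euclidean
projections by a restarted smoothing method.

\begin{lemma}\label{l-proj}
Suppose \ref{a1}--\ref{a4} hold. For any $a$ and $0<\eta\leq R$, a point
within distance $\eta$ of $P_C(a)$ can be computed with at most
$84\sqrt\nu/\eta$ Bregman projections.
\end{lemma}

\begin{theorem}\label{t-eb}
Suppose \ref{a1}--\ref{a4} and the error bound~(\ref{e-eb}) hold. Start the
iteration~(\ref{e-eg}) at zero, and in step $j=0,1,\ldots$ compute both
projections by Lemma~\ref{l-proj} with $\eta=\alpha(1-\alpha)^jR/2$. For
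$0<\delta<R$, this method reaches a point within distance $\delta$ of
$X^\star$ after $O(\kappa^2\log(2R/\delta))$ products with $A$ and
$O(\kappa^4\sqrt\nu/\delta)$ Bregman projections.
\end{theorem}
Both results are proved in Appendix~\ref{p-eb}. The convergence is linear when
measured in products with $A$, but not when measured in projections. The next
section shows that this cannot be avoided.

\section{Lower bounds}\label{s-lower}
A \emph{projection method} is a deterministic algorithm that is given $A$,
$b$, $\hat x$, $\phi(\hat x)$, $\nabla\phi(\hat x)$, and the constants
$\mu,\nu,R$ (and $\kappa$, if the error bound holds). Its only other access to
$K$ and $\phi$ is an oracle that, for a query $a$, returns $x=\Pi(a)$,
$\phi(x)$, and $\nabla\phi(x)$. The queries and the output are unrestricted.

The methods of Section~\ref{s-upper} are projection methods. So are the two
line-search methods of \cite{JSV:26} when started at $\hat x$. The definition
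allows any stepsize rule and any preconditioner computed from $A$.

\subsection{Main results}
\begin{theorem}\label{t-lower}
There are absolute constants $c_0>0$ and $\kappa_0$ with the following
property. Let $\nu\geq232$ and $k\geq1$, and define
$\epsilon=c_0\min\{\sqrt\nu/k,\,1/\sqrt k\}$. For every projection method that
makes at most $k$ queries, there are two problems that satisfy
\ref{a1}--\ref{a4} with parameter $\nu$, $\|A\|=1$, $R=6$, and $n=O(k)$, such
that the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item On the first problem, the output $x$ satisfies $x\notin C$ or
$q(x)\geq\epsilon$.
\item The second problem satisfies~(\ref{e-eb}) with constant $\kappa_0$, and
its set $C$ contains a ball of radius $c_0$. On this problem the output
satisfies $\dist(x,X^\star)\geq\epsilon$.
\end{enumerate}
\end{theorem}
For $k\geq\nu$ we have $\epsilon=c_0\sqrt\nu/k$. Theorems~\ref{t-upper}
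and~\ref{t-eb} are therefore optimal jointly in $\nu$ and $k$.

The kernel in Theorem~\ref{t-lower} is not a self-concordant barrier. In
addition, a restart from an averaged iterate needs the gradient of $\phi$ at a
point that the oracle did not return. The next theorem shows that the rate
$1/k$ does not depend on either restriction.

\begin{theorem}\label{t-soc}
Consider a projection method that can also test whether any point is in
$\intr K$, and if so obtain $\phi$ and $\nabla\phi$ at that point. Suppose it
makes at most $k$ queries in total. Then there is a problem that satisfies
\ref{a1}--\ref{a4} and~(\ref{e-eb}), with $\nu=128$, $\|A\|=1$, $R=6$,
$\kappa=\kappa_0$, and $n=O(k)$, on which the output satisfies
\[
\dist(x,X^\star)\geq\frac1{1728(k+1)}.
\]
The cone $K$ is linearly isomorphic to a product of two second-order cones,
and $\phi$ is $32$ times its standard barrier.
\end{theorem}
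By~(\ref{e-growth}), an output in $C$ also has $q(x)=\Omega(1/k^2)$.
By~(\ref{e-linear}), $k$ Euclidean projections solve the same problem to
distance $e^{-\Omega(k)}$. Hence no restart rule in this model gives a linear
rate with constants that depend only on $\|A\|$, $R$, $\nu$, and $\kappa$.

As usual for first-order methods, the dimension of the hard problem grows with
$k$. The theorems do not exclude a faster asymptotic rate on one fixed problem.

\subsection{The hard problems}\label{s-hard}
All hard problems have the same form, with the difficulty placed entirely in
the cone. Let $\Omega\subset\reals^M$ be a compact convex set with an interior
point $\hat\omega$, and suppose $0<\|\omega\|\leq2$ on $\Omega$. Define
\[
K_\Omega=\{t(\omega,1)\mid t\geq0,\ \omega\in\Omega\},\qquad
Q=\{(z,r)\mid\|z\|\leq r\},\qquad K=K_\Omega\times Q.
\]
Write $x=(\xi,\zeta)$ with $\xi=(y,t)$ and $\zeta=(z,r)$, and let
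$e=(0,1)\in\reals^M\times\reals$. The problem data are
\begin{equation}\label{e-hard}
Ax-b=(\zeta-e,\;e-\xi),\qquad
\hat x=(\hat\xi,2e),\qquad \hat\xi=\tfrac16(\hat\omega,1),\qquad \mu=2.
\end{equation}
Then $\|A\|=1$, $\hat s=(e,e-\hat\xi)\in\intr K^*$, and
$\hat s^T\hat x=11/6$, so \ref{a1} holds. On $C$ we have $t+r/2\leq2$, and
hence $\|x\|^2\leq5t^2+2r^2\leq32$.

Let $\omega^\star$ be the point of $\Omega$ nearest to the origin. Put
$d=\|\omega^\star\|$, $u^\star=\omega^\star/d$, and $\tau=1/(1+d)$. The point
$x^\star=(\xi^\star,\zeta^\star)$ with
\begin{equation}\label{e-sol}
\xi^\star=\tau(\omega^\star,1),\qquad\zeta^\star=\tau(u^\star,1)
\end{equation}
has slacks $s_1^\star=\tau(u^\star,-d)\in K_\Omega^*$ and
$s_2^\star=(1-\tau)(-u^\star,1)\in Q$. These are complementary to
$\xi^\star$ and $\zeta^\star$, so $x^\star$ is a solution.

\begin{lemma}\label{l-hard}
Problem~(\ref{e-hard}) has the following properties.
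\begin{enumerate}[label=(\alph*)]
\item Suppose $\Omega$ lies in the unit ball. If $x\in C$ and
$\xi=t(\omega,1)$ with $\omega\in\Omega$, then $q(x)\geq(\|\omega\|-d)/4$.
\item If $d\geq1/2$, then $X^\star=\{x^\star\}$ and~(\ref{e-eb}) holds with
an absolute constant $\kappa_0$.
\end{enumerate}
\end{lemma}
The error bound comes from the curvature of $Q$ and does not depend on the
shape of $\Omega$. For Theorem~\ref{t-lower} we take $\Omega$ to be a
thickened simplex, with a kernel that reveals one vertex per query. For
Theorem~\ref{t-soc} we take an ellipsoid whose matrix $W$ and inverse $W^{-1}$
are both banded. Barrier queries apply $W$ or $W^{-1}$, while finding
$\omega^\star$ requires the inverse of a shifted matrix $W+\lambda I$. The
proofs are in Appendices~\ref{p-hard}--\ref{p-soc}.

\section{Log-determinant barriers}\label{s-logdet}
We now assume that, for a linear map $S$ to symmetric matrices of order $p$,
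\begin{equation}\label{e-lmi}
K^*=\{s\mid S(s)\succeq0\},\qquad S(\hat s)\succ0,\qquad
\phi(x)=\sup_{S(s)\succ0}{(-s^Tx+\log\det S(s))}.
\end{equation}
This includes products of nonnegative orthants and positive semidefinite
completable cones, with the kernel used in \cite[section~6.3]{JSV:26}.
A congruence transformation changes $\phi$ only by a constant, so in the
analysis we may assume that $S(\hat s/\mu)=I$.

We first add a slack variable. Let $\tilde K=K\times\reals_+$,
$\tilde e=(\hat s/\mu,1)$, and $\tilde S(s,\lambda)=\diag(S(s),\lambda)$. The
base $\mathcal B=\{\tilde x\in\tilde K\mid\tilde e^T\tilde x=1\}$ is identified
with $C$ by dropping the last coordinate. Define a skew-symmetric matrix
$\tilde A$ by
\[
\tilde z^T\tilde A\tilde x
=z^TAx-(b^Tz)(\tilde e^T\tilde x)+(b^Tx)(\tilde e^T\tilde z),
\]
where $x,z$ are the first $n$ coordinates of $\tilde x,\tilde z$. On
$\mathcal B\times\mathcal B$ this form equals $-\mathcal L(x,z)$.

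For an integer $m\geq1$, we replace the dual barrier by its $m$th finite
difference
\begin{equation}\label{e-psi}
\psi(\tilde s)=-\sum_{j=0}^m(-1)^j\binom mj
\log\det\tilde S(\tilde s+(j/m)\tilde e).
\end{equation}
The proof shows that $\psi$ is convex and $-\nabla\psi\in\tilde K$, despite
the alternating signs.

If $S(s)\succeq I$, then $\tr S(ps)^{-1}\leq1$, so the truncation does not
affect $\Pi(ps)$. The gradient of $\log\det S$ at $s$ is then $p\,\Pi(ps)$.
Hence $\nabla\psi(\tilde s)$ costs $m+1$ Bregman projections whenever
$\tilde S(\tilde s)\succeq I$. For a chordal sparsity pattern, each of them
is one sparse Cholesky factorization and one projected inverse \cite{ADV:13}.

\begin{algdesc}{Extragradient method with a differenced barrier}\label{alg-diff}
Choose $m\geq1$ and a positive bound $\bar q\geq\max_{x\in C}q(x)$. Set
$s_0=3(p+1)^{1/m}\tilde e$. For $i=0,\ldots,k-1$, compute
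\begin{align*}
x_i&=-\nabla\psi(s_i), & t_i&=1/(6(m+1)\bar q\,\tilde e^Tx_i),\\
\bar x_i&=-\nabla\psi(s_i+t_i\tilde Ax_i), &
s_{i+1}&=s_i+t_i\tilde A\bar x_i.
\end{align*}
Let $X=\sum_it_i\bar x_i$. Return the first $n$ coordinates $\xavg$ of
$X/(\tilde e^TX)$.
\end{algdesc}

\begin{theorem}\label{t-logdet}
Suppose \ref{a1} and~(\ref{e-lmi}) hold. Algorithm~\ref{alg-diff} uses
$2(m+1)$ Bregman projections per iteration, and returns $\xavg\in C$ with
\[
q(\xavg)\leq\frac{36(m+1)(p+1)^{1/m}}{k}\,\bar q.
\]
For $m=\lceil\log(p+1)\rceil$ and $0<\epsilon\leq1$, it reaches
$q(\xavg)\leq\epsilon\bar q$ with $O(m^2/\epsilon)$ projections and
$O(m/\epsilon)$ products with $A$.
\end{theorem}
The proof is given in Appendix~\ref{p-logdet}. The bound involves no choice of
norm. For the same oracle, the bound in \cite{JSV:26} grows linearly with $p$.

\section{Conclusion}\label{s-concl}
For logarithmically homogeneous kernels that are strongly convex in the
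Euclidean norm, the optimal rate of deterministic projection methods in high
dimension is $\sqrt\nu/k$, for $k\geq\nu$. The same rate is optimal for the
distance to the solution set under an error bound. An error bound makes the
number of products with $A$ logarithmic in the accuracy, but not the number of
Bregman projections. Faster methods must use more information about the cone,
and for log-determinant barriers we showed how such information removes almost
all of the dependence on the matrix order.

We have not determined whether the factor $\sqrt\nu$ is necessary for
self-concordant barriers, or when $\nabla\phi$ can be evaluated everywhere.
The dependence on $\kappa$ in Theorem~\ref{t-eb} has not been optimized. The
methods have not been tested numerically, and an implementation of
Algorithm~\ref{alg-diff} will have to control cancellation in~(\ref{e-psi}).

\appendix
\section{Proofs}\label{s-proofs}

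\subsection{Proof of Theorem~\ref{t-upper}}\label{p-upper}
Let $T_i=i(i+1)/2$ and $L=\|A\|^2/\beta$. The linearization of $f$ at $y_i$ is
\[
\ell_i(u)=(b-Au)^Tx_i-\beta\phi(x_i)\leq f(u).
\]
We have $v_i-y_i=\theta_i(w_i-u_{i-1})$, $T_i\theta_i=i$, and
$T_i\theta_i^2\leq2$. Since $\nabla f$ is $L$-Lipschitz,
\begin{equation}\label{e-p1}
T_if(v_i)\leq T_{i-1}f(v_{i-1})+i\,\ell_i(w_i)+L\|w_i-u_{i-1}\|^2.
\end{equation}
Put $g=A(x_i-w_i)$ and $g'=A(x_i-u_{i-1})$. For any $z$, the updates give
\begin{align*}
i\,g^T(u_i-z)&=\tfrac\gamma2
 \big(\|z-u_{i-1}\|^2-\|z-u_i\|^2-\|u_i-u_{i-1}\|^2\big),\\
i\,g'^T(w_i-u_i)&=\tfrac\gamma2
 \big(\|u_i-u_{i-1}\|^2-\|u_i-w_i\|^2-\|w_i-u_{i-1}\|^2\big),\\
i\,(g-g')^T(w_i-u_i)&\leq\tfrac{k\|A\|}2
 \big(\|w_i-u_{i-1}\|^2+\|u_i-w_i\|^2\big).
\end{align*}
The left-hand sides add up to $i\,g^T(w_i-z)$. By skew-symmetry this equals
$i(\ell_i(w_i)-\ell_i(z)+z^TAw_i)$. Since $\gamma-k\|A\|=2L$, adding the three
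relations to~(\ref{e-p1}) gives
\[
T_if(v_i)-T_{i-1}f(v_{i-1})-i\,\ell_i(z)+i\,z^TAw_i
\leq\tfrac\gamma2\big(\|z-u_{i-1}\|^2-\|z-u_i\|^2\big).
\]
We sum over $i$ and use $\sum_iiw_i=T_kv_k$ and convexity of $\phi$:
\[
f(v_k)+z^TAv_k-(b-Az)^T\xavg+\beta\phi(\xavg)\leq\frac{\gamma\|z\|^2}{2T_k}.
\]
For $z\in C\cap\intr K$ we have $f(v_k)+z^TAv_k\geq b^Tz-\beta\phi(z)$.
Therefore
\begin{equation}\label{e-p2}
\mathcal L(\xavg,z)\leq\beta(\phi(z)-\phi(\xavg))+\gamma R^2/k^2.
\end{equation}
Now take any $z\in C$ and apply~(\ref{e-p2}) to $(z+\xavg)/2$, which is in
$C\cap\intr K$. The left-hand side becomes $\mathcal L(\xavg,z)/2$.
By~(\ref{e-hom}),
\[
q(\xavg)\leq2\beta\nu\log2+\frac{2\gamma R^2}{k^2}
=\frac{\|A\|R}{k}\big((4\log2+2)\sqrt\nu+2R\big).
\]
The result follows from $R\leq\sqrt\nu$.

\subsection{Proofs of Lemma~\ref{l-proj} and Theorem~\ref{t-eb}}\label{p-eb}
Let $\pi=P_C(a)$. Suppose we have a point $u$ with $\|u-\pi\|\leq r\leq R$.
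Initially $u=0$ and $r=R$. We show how to halve $r$.

Set $\beta=r^2/(16\nu)$ and $F(v)=\frac12\|v\|^2+\sigma_\beta(a-v)$. The
function $F$ is $1$-strongly convex. Its gradient costs one projection and has
Lipschitz constant $L=1+1/\beta\leq17\nu/r^2$. Its minimizer satisfies
$\pi_\beta=\Pi((\pi_\beta-a)/\beta)$. The optimality condition of this
projection and~(\ref{e-hom}) give
$(a-\pi_\beta)^T(\pi-\pi_\beta)\leq\beta\nu$. Adding
$(a-\pi)^T(\pi_\beta-\pi)\leq0$ shows that
\[
\|\pi-\pi_\beta\|\leq\sqrt{\beta\nu}=r/4.
\]
After $j$ gradient evaluations, the accelerated gradient method started at $u$
finds $v$ with $F(v)-F(\pi_\beta)\leq2L\|u-\pi_\beta\|^2/(j+1)^2$
\cite[theorem~4.4]{BeT:09}. For $j=\lfloor42\sqrt\nu/r\rfloor$, strong
convexity gives
\[
\|v-\pi_\beta\|\leq\frac{2\sqrt L}{j+1}\cdot\frac{5r}4\leq\frac r4,
\]
so $\|v-\pi\|\leq r/2$. We restart from $v$ and continue while $r>\eta$. The
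total number of projections is at most $84\sqrt\nu/\eta$. This proves the
lemma.

For the theorem, let $r_j=(1-\alpha)^jR$. Errors of size $\eta$ in the two
projections in~(\ref{e-eg}) change $u^+$ by at most $3\eta/2$. If
$\dist(u,X^\star)\leq r_j$ before step $j$, then by~(\ref{e-linear}) the
distance after the step is at most $(1-2\alpha)r_j+\alpha r_j=r_{j+1}$. The
number of steps with $r_j>\delta$ is $O(\kappa^2\log(2R/\delta))$. These steps
use at most
\[
\sum_{j:\,r_j>\delta}\frac{336\sqrt\nu}{\alpha r_j}
\leq\frac{336\sqrt\nu}{\alpha^2\delta}
\]
Bregman projections.

\subsection{Proof of Lemma~\ref{l-hard}}\label{p-hard}
For $x\in K$ we have $(Ax-b)^Tx=r-t$ and
\begin{equation}\label{e-two}
\zeta^T\xi^\star\leq\tau(d+1)r=r,\qquad
\xi^T\zeta^\star=\xi^T(s_1^\star+e)\geq t.
\end{equation}

\paragraph{Part (a)}
Let $r'=1/(1+\|\omega\|)$, $\zeta'=r'(\omega/\|\omega\|,1)$, and
$x'=(\xi^\star,\zeta')$. Then $\hat s^Tx'\leq\tau+r'\leq2$, so $x'\in C$.
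Since $\xi^T\zeta'=t$,
\[
q(x)\geq\mathcal L(x,x')
=r-t-\zeta^T\xi^\star+\tau-r'+\xi^T\zeta'
\geq\tau-r'\geq\frac{\|\omega\|-d}4.
\]

\paragraph{Part (b)}
All implied constants in this proof are absolute. Note that
$1/3\leq\tau\leq2/3$. Let $x\in C$, $g=(g_1,g_2)\in Ax-b+N_C(x)$, and
$\eta=\|g\|$. We show that $\|x-x^\star\|=O(\eta)$. Since $C$ has diameter at
most $12$, we may assume that $\eta$ is less than a small absolute constant.

There is a $\lambda\geq0$ with $\lambda(2-\hat s^Tx)=0$ such that
$s=Ax-b+\lambda\hat s-g$ satisfies $s\in K^*$ and $s^Tx=0$. By skew-symmetry,
\[
0\leq s^T(\hat x-x)=(1+\lambda)\hat s^T(\hat x-x)-g^T(\hat x-x).
\]
If $\lambda>0$, the right-hand side is at most $-1/6+12\eta<0$. Hence
$\lambda=0$, and the two blocks of $s$ are $s_1=\zeta-e-g_1$ and
$s_2=e-\xi-g_2$.

The equation $s^Tx=0$ gives $r-t=O(\eta)$. The inequalities
$s_1^T\xi^\star\geq0$ and $s_2^T\zeta^\star\geq0$, with~(\ref{e-two}), give
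$r\geq\tau-O(\eta)$ and $t\leq\tau+O(\eta)$. Thus $r$ and $t$ both equal
$\tau+O(\eta)$. In particular, $\zeta$ and $s_2$ are nonzero orthogonal
elements of $Q$. So there is a unit vector $u$ with
\[
\zeta=r(u,1),\qquad s_2=(1-\tau+O(\eta))(-u,1).
\]
Since $\xi=e-s_2-g_2$, we obtain
\begin{equation}\label{e-p3}
\|x-x^\star\|=O(\eta+\|u-u^\star\|).
\end{equation}
On the other hand, skew-symmetry and complementarity give
\[
g^T(x-x^\star)=s^Tx^\star+x^Ts^\star\geq\zeta^Ts_2^\star
=\tfrac12r(1-\tau)\|u-u^\star\|^2.
\]
Substituting this in~(\ref{e-p3}) gives
$\|x-x^\star\|^2=O(\eta^2+\eta\|x-x^\star\|)$, so $\|x-x^\star\|=O(\eta)$.
The case $g=0$ shows that the solution is unique.

\subsection{The resisting oracle}\label{p-resist}
Both constructions use a kernel
\[
\phi(x)=\phi_\Omega(y,t)-32\log(r^2-\|z\|^2).
\]
The second term is $1$-strongly convex for $r\leq4$, by the argument
in~(\ref{e-dikin}). The set $\Omega$ and the function $\phi_\Omega$ are defined
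from orthonormal vectors in $\reals^M$, grouped in \emph{levels}
$0,1,\ldots,N$ of at most two vectors each. Applying an orthogonal map to these
vectors transforms the problem by the same map on $y$ and $z$, and leaves $A$
and $b$ unchanged.

We call the $y$- and $z$-components of a vector its \emph{parts}. We will
verify two properties.
\begin{enumerate}[label=(\roman*)]
\item The parts of $\hat x$ and $\nabla\phi(\hat x)$ are in the span of levels
$0$ and $1$.
\item Let $j\geq1$, and suppose the parts of a query are orthogonal to the
levels above $j$. Then the parts of the returned vectors are in the span of the
parts of the query and the levels up to $j+1$.
\end{enumerate}
The answer to a projection query satisfies $\nabla\phi(x)=-a-\lambda\hat s$
with $\lambda\geq0$. The parts of $\hat s$ are $0$ and $-\hat\omega/6$, and
$\nabla_z\phi$ is a positive multiple of $z$. Given~(i), it therefore suffices
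for such a query to check~(ii) for the vector $y$, using
$\nabla_y\phi_\Omega(y,t)=-a_y$.

\begin{lemma}\label{l-resist}
Suppose (i) and (ii) hold, $N>k+1$, and $M\geq2N+2k+3$. For every deterministic
method with at most $k$ queries, the levels can be chosen so that the parts of
its output are orthogonal to all levels above $k+1$.
\end{lemma}

\paragraph{Proof}
We may assume that there are exactly $k$ queries. Fix levels $0$ and $1$.
By~(i), they determine the initial data. When query $j$ arrives, choose level
$j+1$ orthogonal to the earlier levels and to the parts of the first $j$
queries. Answer according to any choice of the remaining levels that is
orthogonal to all these vectors.

Two such choices differ by an orthogonal map that fixes the queries and the
levels up to $j+1$. By~(ii), this map also fixes the answer. Hence the answer
is valid for every later choice. After the method stops, choose the remaining
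levels orthogonal also to the parts of the output.

\subsection{Proof of Theorem~\ref{t-lower}}\label{p-lower}
Let $N=4(k+1)$ and $G^2=\min\{1/4,\nu/(48N)\}$. Level $i$ is a single vector
$v_i$. Let $\Delta$ be the probability simplex in $\reals^N$, and let $\Omega$
be the set of points
\begin{equation}\label{e-omega}
\omega=\theta v_0+G\sum_{i=1}^N\pi_iv_i+\rho w,\qquad
\pi\in\Delta,\quad\|w\|\leq1.
\end{equation}
We take $(\theta,\rho)=(0,G/(8\sqrt N))$ for part~(a) and
$(\theta,\rho)=(1,1/2)$ for part~(b). In both cases $0<\|\omega\|\leq2$ on
$\Omega$. We set $\hat\omega=\theta v_0+Gv_1$.

\paragraph{The kernel}
Let $J(\pi)=G^2\sum_i(\pi_i^2+2i\pi_i)$. Define $h(\omega)$ as the minimum of
$J(\pi)+1-\sqrt{1-\|w\|^2}$ over all representations~(\ref{e-omega}). The
function $h$ is closed and convex with domain $\Omega$, and
$0\leq h\leq H-1$ for $H=3G^2N+2$. Its conjugate is
\begin{equation}\label{e-hconj}
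h^*(a)=\theta a^Tv_0
+\max_{\pi\in\Delta}\Big(G\sum_i\pi_ia^Tv_i-J(\pi)\Big)
+\sqrt{1+\rho^2\|a\|^2}-1.
\end{equation}
The gradient of $h^*$ has Lipschitz constant at most $1/2+\rho^2\leq1$, so $h$
is $1$-strongly convex. Also, $h^*$ is strictly convex, so $h$ is essentially
smooth \cite[theorem~26.3]{Roc:70}. That is, $h$ is differentiable on
$\intr\Omega$, and $\|\nabla h\|\to\infty$ at the boundary.

On $K_\Omega\setminus\{0\}$ define
\[
\chi(y,t)=t(H-h(y/t)),\qquad
\phi_\Omega(y,t)=-8H\log\chi(y,t)-(\nu-64-8H)\log t.
\]
The function $\chi$ is concave and homogeneous, and $t\leq\chi\leq Ht$. The
coefficient $\nu-64-8H$ is at least $\nu/2-80\geq36$. It follows that $\phi$
satisfies \ref{a2} with parameter $\nu$. The function $\phi$ is essentially
smooth, so it has no subgradients on the boundary of $K$. This gives \ref{a4}.

To verify \ref{a3}, differentiate twice in a direction $(\dot y,\dot t)$, in
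the sense of distributions, and write $\omega=y/t$. The function
$th(y/t)-\|y\|^2/(2t)$ is convex, so
$-\ddot\chi\geq\|\dot y-\dot t\omega\|^2/t$. Since
$(-\log\chi)''\geq-\ddot\chi/\chi$, $t\leq2$, and $\|\omega\|\leq2$,
\[
\ddot\phi_\Omega\geq\frac{8\|\dot y-\dot t\omega\|^2+36\dot t^2}{t^2}
\geq2\|\dot y-\dot t\omega\|^2+9\dot t^2\geq\|\dot y\|^2+\dot t^2.
\]
Strong convexity extends to the boundary because $\phi$ is closed.

\paragraph{One vertex per query}
Suppose $a$ is orthogonal to $v_i$ for all $i>j$, where $0\leq j<N$. Let $\pi$
be the maximizer in~(\ref{e-hconj}). If $\pi_i>0$ for some $i\geq j+2$, we can
move weight from $i$ to $j+1$. This does not change the term that contains
$a$, and it changes $J$ at the rate
\[
2G^2(\pi_{j+1}-\pi_i+j+1-i)<0,
\]
a contradiction. Hence $\nabla h^*(a)$ is in the span of
$a,v_0,\ldots,v_{j+1}$.

Taking $a=0$ and $j=0$ shows that $\nabla h^*(0)=\hat\omega$. So
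$\nabla h(\hat\omega)=0$, which gives~(i). The vector $\nabla_y\phi_\Omega$ is
a positive multiple of $\nabla h(y/t)$. A projection query therefore returns
$y=t\nabla h^*(-\lambda'a_y)$ for some $\lambda'>0$, which gives~(ii). By
Lemma~\ref{l-resist}, we can choose the levels so that the $y$-part of the
output is orthogonal to $v_i$ for all $i>N/4$.

\paragraph{Part (a)}
Here $\Omega$ lies in the unit ball and $d\leq G/\sqrt N$. Suppose the output
is in $C$. Write $\xi=t(\omega,1)$, with $\omega=\hat\omega$ if $t=0$. In a
representation~(\ref{e-omega}) of $\omega$ we have $G\pi_i=-\rho v_i^Tw$ for
$i>N/4$. These weights sum to at most $\rho\sqrt N/G=1/8$. The first $N/4$
weights thus sum to at least $7/8$, and $\|\pi\|\geq7/(4\sqrt N)$. Hence
$\|\omega\|\geq G\|\pi\|-\rho\geq13G/(8\sqrt N)$. By Lemma~\ref{l-hard}(a),
\[
q(x)\geq\frac{5G}{32\sqrt N}.
\]

\paragraph{Part (b)}
Here $d\geq1/2$, so Lemma~\ref{l-hard}(b) applies. The set $\Omega$ contains
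the ball of radius $1/2$ around $\hat\omega$. Therefore $C$ contains a ball
around $\hat x$ whose radius is an absolute constant.

The point $\omega^\star$ equals $v_0+(G/N)\sum_{i\geq1}v_i$ multiplied by a
factor of at least $1/2$. By~(\ref{e-sol}), the component of $y^\star$ in the
levels above $N/4$ has norm at least
\[
\frac13\cdot\frac12\cdot\frac GN\sqrt{\frac{3N}4}\geq\frac G{7\sqrt N}.
\]
This is a lower bound on $\|x-x^\star\|$.

In both parts, the theorem now follows from $N\leq8k$ and
$G/\sqrt N=\min\{1/(2\sqrt N),\sqrt{\nu/48}/N\}$.

\subsection{Proof of Theorem~\ref{t-soc}}\label{p-soc}
Let $N=2(k+1)$ and $\delta=1/(72N)$. Level $0$ is $v_0$, and level $i\geq1$
consists of two vectors $v_i'$ and $v_i$. We identify the span $V$ of the
levels $1,\ldots,N$ with $\reals^N\times\reals^N$, listing the $v_i'$ first.
Define an $N\times N$ matrix $D$ by $(Du)_i=4N(u_i-u_{i+1})$ for $i<N$ and
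$(Du)_N=0$. Let
\[
B=\begin{bmatrix}I&D\\0&I\end{bmatrix},\qquad
B^TB=\begin{bmatrix}I&D\\D^T&I+D^TD\end{bmatrix},\qquad
(B^TB)^{-1}=\begin{bmatrix}I+DD^T&-D\\-D^T&I\end{bmatrix}.
\]
The last two matrices couple only equal or adjacent levels.

\paragraph{The ellipsoid}
Let $u\in\reals^N$ solve the backward recursion
\[
4N^2(u_i-u_{i+1})=\sum_{j>i}u_j,\qquad i=1,\ldots,N-1,
\]
scaled so that $u_1=1/(2\sqrt N)$. The entries of $u$ are positive and
decreasing, and $u_i-u_{i+1}\leq u_1/(4N)$. Hence $u_N\geq3u_1/4$ and
$0\leq(Du)_i\leq u_1$. The recursion also shows that only the first entry of
$(D^TD+4I)u$ is nonzero. For $\bar u=(-Du/2,u)\in V$ we therefore have
\[
\|\bar u\|^2=\|B\bar u\|^2\leq\tfrac5{16},\qquad
(I+B^TB)\bar u=\big(0,\tfrac12(D^TD+4I)u\big)\in\reals v_1.
\]

Define a positive definite matrix $W$ as follows. It equals $\delta^2B^TB$ on
$V$, it has the eigenvector $v_0$ with eigenvalue
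$\delta^4(1-\|B\bar u\|^2)$, and it equals $\delta^2I$ on the orthogonal
complement of all levels. Put
\[
\omega^\star=v_0+\delta\bar u,\qquad
\hat\omega=\omega^\star+\delta^{-2}W\omega^\star,\qquad
\Omega=\{\hat\omega+W^{1/2}w\mid\|w\|\leq1\}.
\]
The component of $\hat\omega$ in $V$ is $\delta(I+B^TB)\bar u$, so
$\hat\omega$ is in the span of $v_0$ and $v_1$.

Since $(\omega^\star)^TW\omega^\star=\delta^4$, the point $\omega^\star$
minimizes the linear function $\omega^T\omega^\star$ over $\Omega$. It is
therefore the point of $\Omega$ nearest to the origin. We have
$\|W^{1/2}\|\leq\delta(1+8N)\leq1/8$, so $1\leq\|\omega\|\leq2$ on $\Omega$.
Thus Lemma~\ref{l-hard}(b) applies.

\paragraph{The barrier}
The cone $K_\Omega$ is a linear image of a second-order cone. We take
\[
\phi_\Omega(y,t)=-32\log\big(t^2-(y-t\hat\omega)^TW^{-1}(y-t\hat\omega)\big).
\]
Since $\|x\|^2\leq32$ on $C$, the argument in~(\ref{e-dikin}) gives
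\ref{a2}--\ref{a4} with $\nu=128$.

The vector $\nabla_y\phi_\Omega$ is a positive multiple of
$W^{-1}(y-t\hat\omega)$. It vanishes at $\hat x$, which gives~(i). For a
projection query, $y-t\hat\omega$ is a multiple of $Wa_y$. Both $W$ and
$W^{-1}$ couple only equal or adjacent levels, and both are multiples of the
identity outside the levels. So~(ii) holds for both kinds of queries.

By Lemma~\ref{l-resist}, we can choose the levels so that the $y$-part of the
output is orthogonal to all levels above $N/2$. The component of $y^\star$ in
these levels has norm at least
\[
\frac\delta3\cdot\frac{3u_1}4\sqrt{\frac N2}\geq\frac\delta{12}
=\frac1{1728(k+1)}.
\]

\subsection{Proof of Theorem~\ref{t-logdet}}\label{p-logdet}
In this proof all vectors are in $\reals^{n+1}$. Define the norm
$|s|=\|\tilde S(s)\|=\max_{x\in\mathcal B}|x^Ts|$. The unit ball of the dual
norm $|\cdot|_*$ is the convex hull of $\mathcal B\cup(-\mathcal B)$. Hence
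$|x|_*=\tilde e^Tx$ for $x\in\tilde K$. Since $|\mathcal L|\leq\bar q$ on
$C\times C$, we also have $|\tilde Ax|\leq\bar q\,|x|_*$ for all $x$.

\paragraph{The potential}
We can write $\psi(s)=\tr h(\tilde S(s))$ for a scalar function $h$ that
vanishes at infinity. By partial fractions, $w=-h'$ is given by
\[
w(\lambda)=\sum_{j=0}^m\binom mj\frac{(-1)^j}{\lambda+j/m}
=c\prod_{j=0}^m\frac1{\lambda+j/m},\qquad c=\frac{m!}{m^m}.
\]
The product is completely monotone on $\lambda>0$. Thus $w>0$, and $h$ and
$h''$ are convex. It follows that $\psi$ is convex and that $-\nabla\psi$ is a
nonzero element of $\tilde K$. The product formula also gives
\begin{equation}\label{e-h}
\frac cm(\lambda+1)^{-m}\leq h(\lambda)\leq\frac cm\lambda^{-m},\qquad
h''(\lambda)\leq\frac{m+1}\lambda\,w(\lambda).
\end{equation}
Let $\lambda_j$ be the eigenvalues of $\tilde S(s)$, and let $E$ be the matrix
of $\tilde S(v)$ in a corresponding orthonormal eigenbasis. By convexity of
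$h''$,
\begin{equation}\label{e-hess}
v^T\nabla^2\psi(s)v
=\sum_{j,l}\frac{h'(\lambda_j)-h'(\lambda_l)}{\lambda_j-\lambda_l}E_{jl}^2
\leq\sum_{j,l}\frac{h''(\lambda_j)+h''(\lambda_l)}2E_{jl}^2
\leq|v|^2\sum_jh''(\lambda_j),
\end{equation}
where the quotient is $h''(\lambda_j)$ if $\lambda_j=\lambda_l$.

\paragraph{One iteration}
We show by induction that $\tilde S(s_i)\succ0$ and $\psi(s_i)\leq\psi(s_0)$.
Assume this holds for $i$, and drop the index. By~(\ref{e-h}),
$\psi(s_0)\leq(c/m)3^{-m}$, and so $\tilde S(s)\succeq2I$.

Let $\tau=\tilde e^Tx=\sum_jw(\lambda_j)$, $r=1/(m+1)$, and $L=3(m+1)\tau$.
Then $t=1/(2L\bar q)$. On the ball $|s'-s|\leq r$, each ordered eigenvalue
moves by at most $r$ and stays above $1$. By~(\ref{e-h}), each $w(\lambda_j)$
grows by a factor of at most $\exp(1)<3$. So~(\ref{e-hess}) shows that
$\nabla\psi$ is $L$-Lipschitz on this ball, from $|\cdot|$ to $|\cdot|_*$.

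Put $\bar s=s+t\tilde Ax$ and $s^+=s+t\tilde A\bar x$. We obtain in turn
\begin{equation}\label{e-small}
|\bar s-s|\leq t\bar q\tau=r/6,\qquad
|\bar x-x|_*\leq\tau/2,\qquad |s^+-s|\leq r/4.
\end{equation}
In particular, $\tilde S\succeq I$ at all points where $\nabla\psi$ is
evaluated.

The convex function $F(s')=\psi(s')+\bar x^Ts'$ is minimized at $\bar s$, and
$\nabla F(s)=\bar x-x$. A steepest descent step from $s$ of length
$|\bar x-x|_*/L$ stays in the ball. Therefore
\[
F(\bar s)\leq F(s)-\frac{|\bar x-x|_*^2}{2L},\qquad
F(s^+)\leq F(\bar s)+\frac L2|s^+-\bar s|^2
\leq F(\bar s)+\frac{|\bar x-x|_*^2}{8L}.
\]
Thus $F(s^+)\leq F(s)$. Since $\bar x^T(s^+-s)=t\,\bar x^T\tilde A\bar x=0$,
we conclude that $\psi(s^+)\leq\psi(s)$. This completes the induction.

\paragraph{The averaged point}
By~(\ref{e-small}), each iteration has
$t\,\tilde e^T\bar x\geq t\tau/2=1/(12(m+1)\bar q)$. The final point
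$s_k=s_0+\tilde AX$ is in $\tilde K^*$. For $z\in C$, with corresponding point
$\tilde z\in\mathcal B$, we therefore have
\[
\mathcal L(\xavg,z)=-\frac{\tilde z^T\tilde AX}{\tilde e^TX}
\leq\frac{\tilde z^Ts_0}{\tilde e^TX}
\leq\frac{36(m+1)(p+1)^{1/m}}k\,\bar q.
\]
Maximizing over $z\in C$ proves the theorem.

\end{document}
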